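# The Euclidean Algorithm and the Sum-of-Squares Hierarchy for the Gromov–Wasserstein Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite relaxations of the Gromov–Wasserstein (GW) problem are observed to be weaker when the two spaces have different numbers of atoms. We ask how far up the sum-of-squares (SOS) hierarchy one must go when this difference is the only obstacle, that is, for two equilateral spaces with $m<n$ equally weighted points. The answer depends on the Euclidean algorithm for $(m,n)$. The first level is exact if and only if $m$ divides $n$. In general, the error at level $r$ is of order $1/(nr^6)$ until $r$ reaches $\sqrt{n/\gcd(m,n)}$, and then it is exactly zero. These estimates hold from above and below, up to factors polynomial in $\log n$ and in the largest quotient of the algorithm. In particular, for almost all pairs $(m,n)$, the first exact level is $\sqrt n$ up to polylogarithmic factors.

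## 1 Introduction

Let $\mathbb X$ and $\mathbb Y$ be finite metric measure spaces with metrics $d_X$ and $d_Y$, and let $p\ge1$. Their *Gromov–Wasserstein distance* [Mém11] is given by

$$\Delta_p(\mathbb X,\mathbb Y)^p=\min_{\pi}\sum_{i,j,k,l}|d_X(i,k)-d_Y(j,l)|^p\,\pi_{ij}\pi_{kl},$$

where $\pi$ ranges over the couplings of the two measures. Computing it is NP-hard [BGP26, Soh26]. Tran, Nguyen and Soh [TNS26] relax the problem by an SOS hierarchy. Its $r$-th level gives a pseudo-metric $\Delta_{p,r}\le\Delta_p$, and these increase to $\Delta_p$.

**Unequal numbers of atoms.** In the experiments of [TNS26], the first level is often exact for two samples of the same size, and less often for samples of different sizes. The authors suspect a structural cause. Earlier experiments [CNKS24] found exactness whenever one size was a multiple of the other.

To separate the effect of the sizes from that of the geometry, we remove the geometry. Let $\mathbb E_m$ be the space of $m$ equally weighted points with all nonzero distances equal to one. Our question is:

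*At which level does the hierarchy compute the distance between $\mathbb E_m$ and $\mathbb E_n$?*

### 1.1 Our contributions

Our first contribution is a formula for $\Delta_p(\mathbb E_m,\mathbb E_n)$ in terms of the Euclidean algorithm. It shows that the first level is exact precisely in the divisible case (Proposition 3.1).

Our second and main contribution is to determine the whole convergence curve, including the level at which it reaches zero (Theorem 3.2). Informally, level $r$ carries out the divisions whose remainders exceed $n/r^2$, and gains almost nothing from the later ones. For almost all pairs of sizes, and for consecutive Fibonacci numbers, the first exact level is $\sqrt n$ up to polylogarithmic factors (Corollary 3.3). Thus a mismatch of sizes can by itself defeat every fixed level.

**Prior work.** First, the general bound in [TNS26] is $O(1/r)$, with constants depending on $m$ and $n$, and it applies for $r\ge4mn$. The transition found here typically occurs near $r=\sqrt n$. We know of no earlier estimate of the exact level for these spaces beyond the next example.

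Second, for $m=2$ and odd $n$ our problem is essentially the knapsack problem of Grigoriev [Gri01], whose theorem gives a lower bound linear in $n$. Degree bounds of square-root type for symmetric Boolean problems appear in [LPWY16, KPW21, KSZ26]. Those problems reduce to a single variable. Ours is continuous, and typically has about $\log n$ interacting scales.

Third, we use several existing ideas. The optimal plan is the one produced by the greedy coupling rule of [KDVH17], and sparse vertices of the same polytope are studied in [Lou23]. The functions in Section 4.1 are in the spirit of the superadditive rounding functions of integer programming [KF09]. Approximating threshold tests by polynomials, and turning query algorithms into sums of squares, are familiar from [NS94, KLW15]. Markov's inequality is used for Positivstellensatz lower bounds in [Ste96, BS24].

## 2 Background

Let $\mathcal P$ be a polytope of nonnegative matrices with prescribed row and column sums. Let $\mathcal T_d(\mathcal P)$ be the cone of functions on $\mathcal P$ generated by the terms

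$$x^Sh(x)^2,\qquad x^S=\prod_{e\in S}x_e,\qquad |S|+2\deg h\le d.$$

We write $f\preceq_d g$ if $g-f\in\mathcal T_d$. Note that $\mathcal T_d\mathcal T_{d'}\subset\mathcal T_{d+d'}$.

The $r$-th level of the Schmüdgen-type hierarchy of [TNS26] minimizes the GW objective over linear functionals $\mathcal L$ with $\mathcal L(1)=1$ and $\mathcal L\ge0$ on $\mathcal T_{2r}$. Its value is $\Delta_{p,r}^p$. By strong duality [TNS26, Section 3], this is the supremum of the constants $c$ for which the objective minus $c$ lies in $\mathcal T_{2r}$. The Putinar-type hierarchy of that paper has the same value at level $2r$.

We use two classical facts.

- *Markov's inequality.* A polynomial of degree $d$ that is bounded by one on an interval of length $L$ has derivative at most $2d^2/L$ there, in absolute value.
- *Lukács' theorem.* A polynomial of degree $d$ that is nonnegative on $[0,n]$ is a sum of terms $t^i(n-t)^kh(t)^2$ of degree at most $d$, with $i,k\in\{0,1\}$.

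**The Euclidean algorithm.** Fix $1\le m<n$. Put $a_{-1}=n$ and $a_0=m$, and write

$$a_{j-1}=q_ja_j+a_{j+1}\quad(0\le j\le K),\qquad a_K=\gcd(m,n),\qquad a_{K+1}=0.$$

Here $K=O(\log n)$. Define

$$q=1+\max_jq_j\ge3,\qquad \Lambda=q\log_2n,\qquad \ell_j=a_j-a_{j+1}.$$

We have $\ell_j\ge a_{j+2}$ for $j\le K-2$, and $\ell_j\ge a_j/2$ otherwise. Hence

$$a_{j-1}\le qa_j\quad(0\le j\le K),\qquad \ell_j\ge a_j/q^2\quad(-1\le j\le K).\tag{1}$$

All implicit constants below are absolute.

## 3 The hierarchy for equilateral spaces

From now on $\Delta_p$ and $\Delta_{p,r}$ refer to the pair $(\mathbb E_m,\mathbb E_n)$. The cost is $1_{i=k}+1_{j=l}-2\cdot1_{i=k}1_{j=l}$. With $x=mn\pi$, the objective is therefore

$$\frac1m+\frac1n-\frac{2\|x\|^2}{m^2n^2},\tag{2}$$

where $\|\cdot\|$ is the Frobenius norm.

Let $\mathcal P_j$ be the polytope of nonnegative $a_j\times a_{j-1}$ matrices with row sums $a_{j-1}$ and column sums $a_j$. Then $x$ ranges over $\mathcal P_0$. Put $G_j=\sum_{i=j}^Kq_ia_i^3$, and let $F_j=G_j-\|x\|^2$ on $\mathcal P_j$.

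**One step of the algorithm.** In $\mathcal P_j$, give each row $q_j$ private columns, and put the entry $a_j$ in each of them. The remaining columns form a transposed copy of $\mathcal P_{j+1}$. By iteration, $\mathcal P_k$ is a face of $\mathcal P_j$ for $k>j$, and $F_j=F_k$ on this face. Continuing to the end gives a point at which $F_j=0$.

**Proposition 3.1.** *One has*

$$\Delta_p^p=\frac1m+\frac1n-\frac{2}{m^2n^2}\sum_{j=0}^Kq_ja_j^3,\qquad\Delta_{p,1}^p=\frac1m-\frac1n.$$

*The two are equal if and only if $m$ divides $n$.*

*Proof.* The value $\|x\|^2=G_0$ is attained. The inequality $\|x\|^2\le G_0$ is the case $J=K$ of Theorem 4.1 below.

Summing $x_e(m-x_e)\succeq_20$ gives $\|x\|^2\preceq_2m^2n$. Conversely, let $H_k=I-\mathbf1\mathbf1^\top/k$. Let $\mathcal L$ have the all-ones matrix as its mean, and $\frac{mn}{n-1}H_m\otimes H_n$ as its covariance. This covariance is positive semidefinite and respects the marginals. Moreover, $\mathcal L(x_ex_{e'})$ equals

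- $m$ if $e=e'$;
- $0$ if $e$ and $e'$ share only a column;
- $1-\frac{m-1}{n-1}$ if they share only a row;
- $1+\frac1{n-1}$ otherwise.

So $\mathcal L$ is feasible, and $\mathcal L(\|x\|^2)=m^2n$. Finally, $\sum_jq_ja_j^2=mn$, so $G_0=m^2n$ only when $K=0$. ∎

For example, when $n=m+1$ the ratio $\Delta_p^p/\Delta_{p,1}^p$ is $(3m-1)/(m+1)$. The main result describes the higher levels.

**Theorem 3.2.** *There is an absolute constant $C$ such that the following hold for all $m<n$, $p\ge1$ and $r\ge1$.*

*(i) One has $\Delta_p^p-\Delta_{p,r}^p\le\Lambda^C/(nr^6)$. If $r\ge\Lambda^C\sqrt{n/\gcd(m,n)}$, then $\Delta_{p,r}=\Delta_p$.*

*(ii) If $r\le\Lambda^{-C}\sqrt{n/\gcd(m,n)}$, then $\Delta_p^p-\Delta_{p,r}^p\ge\Lambda^{-C}/(nr^6)$.*

The two parts are proved in Sections 4 and 5. Some dependence on $q$ is needed in both: compare Grigoriev's example with the divisible case.

**Corollary 3.3.** *Let $r^*(m,n)$ be the first exact level. For all but $O(N^2/\log N)$ pairs $m<n\le N$, and for consecutive Fibonacci numbers,*

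$$\sqrt n\,(\log n)^{-O(1)}\le r^*(m,n)\le\sqrt n\,(\log n)^{O(1)}.$$

*Proof.* Consecutive Fibonacci numbers are coprime and have $q=3$. In general, suppose that $q_j\ge Q$. The extended Euclidean algorithm gives coprime integers $0\le u\le v$ with $|vm-un|=a_j$ and $va_{j-1}\le n$. Hence $0<|vm-un|\le N/(vQ)$.

For fixed $u$ and $v$, at most $4N^2/(v^2Q)$ pairs satisfy this. Summing over $u\le v\le N$ gives $O(N^2\log N/Q)$ pairs, and we take $Q=\log^2N$. Only $O(N^2/\log N)$ pairs have $\gcd(m,n)>\log N$ or $n<\sqrt N$. Theorem 3.2 gives the claim for the rest. ∎

*Remark.* The failure of exactness does not need perfect symmetry. The numbers $\mathcal L(\pi_e\pi_{e'})$ form a probability distribution. By Minkowski's inequality, moving all distances by at most $\delta$ moves $\Delta_p$ and $\Delta_{p,r}$ by at most $2\delta$. So a positive gap persists on an open set of metrics.

## 4 Convergence Analysis

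Call an index $0\le J\le K$ *admissible* if $a_{J-1}\ge\frac85a_J$. The index $K$ is admissible, and so is at least one of any two consecutive indices. The main result of this section says that the hierarchy can perform $J$ divisions and apply the first-level bound to what is left.

**Theorem 4.1.** *For admissible $J$ and some $d\le\Lambda^{O(1)}\sqrt{n/a_J}$, one has on $\mathcal P_0$*

$$\|x\|^2\preceq_d\sum_{j<J}q_ja_j^3+a_{J-1}a_J^2.$$

View the entries of $x$ as weights on the edges of a complete bipartite graph, with the rows on side $0$ and the columns on side $1$. We split each $x_e^2$ into two shares, one for each endpoint, and keep every vertex within a budget. Piecewise linear shares achieve this, but they have kinks at the remainders. To obtain polynomials, we let one endpoint choose the slope at each kink after inspecting its edges with a short decision tree.

For the rest of the section, until the proof of Theorem 3.2(i), **we redefine $q_J=a_{J-1}/a_J$ and $a_{J+1}=0$.** The Euclidean recursion and (1) still hold up to index $J$, and the target bound becomes $\sum_{j\le J}q_ja_j^3$. We call $a_{-1},\dots,a_{J+1}$ the *nodes*, and $[a_{j+1},a_j]$ the $j$-th *gap*. Put

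$$\gamma=q^{-4},\qquad\lambda=1-\gamma,\qquad\kappa=q^{-8},\qquad\eta=\kappa^{12}.$$

By (1), $\gamma\ell_j\ge9\kappa a_j$.

### 4.1 Budgets

Set $b_{J+1}=c_{J+1}=0$ and $b_J=c_J=a_J^2/2$. For $j=J,\dots,0$, set

$$c_{j-1}=q_jb_j+c_{j+1},\qquad b_{j-1}=a_{j-1}^2-c_{j-1}.$$

A vertex on side $\nu$ has mass $a_{\nu-1}$, and its budget is $c_{\nu-1}$. Since $a_jc_{j-1}+a_{j-1}c_j=q_ja_j^3+(a_{j+1}c_j+a_jc_{j+1})$, the total budget is

$$mc_{-1}+nc_0=\sum_{j\le J}q_ja_j^3.\tag{3}$$

For $-1\le j\le J$, define

$$s_j=\frac{b_j-c_{j+1}}{\ell_j},\qquad s_j'=\frac{c_j-b_{j+1}}{\ell_j},\qquad\beta_j=\frac{b_j}{a_j},$$

and put $\beta_{J+1}=a_J/2$. Note that $s_j+s_j'=a_j+a_{j+1}$.

**Lemma 4.2.** *For $-1\le j\le J$:*

*(a) $\gamma a_j^2\le b_j,c_j\le\lambda a_j^2$.*

*(b) $0\le s_j'\le\lambda\ell_j$, and hence $2a_{j+1}+9\kappa a_j\le s_j\le2a_j-\ell_j$.*

*(c) If $0\le j<J$, then $\beta_{j+2}(a_j+a_{j+1})\le b_j$.*

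*Proof.* (a) By downward induction, $b_j\le c_{j-1}\le q_ja_j^2+a_{j+1}^2\le a_ja_{j-1}$. Hence $b_{j-1}\ge a_{j-1}\ell_{j-1}\ge a_{j-1}^2/q^2$, and $c_{j-1}\ge a_j^2/q^2\ge\gamma a_{j-1}^2$.

(b) For $j\ge J-1$ we have $s_j'=a_J/2\le\frac56\ell_j$. Otherwise $q_{j+1}$ is an integer, and

$$s_j'\ell_j=(q_{j+1}-1)b_{j+1}+c_{j+2}\le\lambda\big((q_{j+1}-1)a_{j+1}+a_{j+2}\big)^2=\lambda\ell_j^2.$$

(c) For $j=J-1$ the claim reads $q_J^2-q_J\ge\frac12$, which holds by admissibility. For $j\le J-2$ we have $c_j\le q_{j+1}a_{j+1}^2-c_{j+1}+a_{j+2}^2$. Therefore

$$b_j\ge2q_{j+1}a_{j+1}a_{j+2}+c_{j+1}\ge\beta_{j+2}(a_j+a_{j+3})+\beta_{j+2}(a_{j+1}-a_{j+3}).$$

The last step uses $\beta_{j+2}\le a_{j+2}$, $\;a_j+a_{j+3}\le(q_{j+1}+1)a_{j+1}$ and $c_{j+1}\ge q_{j+2}b_{j+2}$. ∎

We now define functions $f_0,f_1$ on $[0,n]$. *Subscripts of $f$, $\phi$ and $\Phi$ are read modulo two.* On $[0,a_J]$, both functions equal $a_Jt/2$. On the $j$-th gap, for $j<J$, set

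$$f_j(t)=b_j-s_j(a_j-t),\qquad f_{j+1}(t)=\max\{b_{j+1},\ c_j-\lambda\ell_j(a_j-t)\}.$$

By Lemma 4.2, these functions are continuous, nondecreasing, and convex on each gap. They satisfy $f_j(a_j)=b_j$ and $f_{j+1}(a_j)=c_j$, and $f_j$ has slope at most $s_j$ on $[0,a_j]$. Moreover,

$$f_\nu(t)\le\lambda a_it\ \text{ on }[0,a_i],\qquad f_j(t)\le\beta_jt\ \text{ on }[0,a_{j-1}]\quad(0\le j\le J+1).\tag{4}$$

It suffices to check (4) at the nodes. The first bound is then Lemma 4.2(a). The second follows by downward induction from $\beta_{j+2}\le\beta_j$ and the recursion for $c_{j-1}$.

**Lemma 4.3.** *Let $0\le j\le J+1$. If $y_e\ge0$ and $\sum y_e\le a_{j-1}$, then $\sum f_j(y_e)\le c_{j-1}$.*

*Proof.* For $j\ge J$ this is (4). Let $j<J$ and use downward induction.

Suppose first that some entry $z$ has $f_j(z)>b_j$, so that $f_j(z)=c_{j-1}-\lambda\ell_{j-1}(a_{j-1}-z)$. The other entries sum to at most $a_{j-1}-z\le\ell_{j-1}$. By (4), each of them satisfies $f_j(y_e)\le\lambda\ell_{j-1}y_e$. Here we use $\ell_{j-1}=a_{j+1}$ if $q_j=1$, and $\beta_j\le\lambda\ell_{j-1}$ if $q_j\ge2$. The claim follows.

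Otherwise we may lower every entry above $a_j$ to $a_j$ without changing the sum. Let $k$ entries exceed $a_{j+1}$. The function $s_jt-f_j(t)$ is nonnegative on $[0,a_j]$, and is constant on the $j$-th gap. So if $k>q_j$, the sum is at most

$$s_ja_{j-1}-(q_j+1)(s_ja_j-b_j)=c_{j-1}.$$

If $k\le q_j$, raise these $k$ entries to $a_j$, and lower the others just enough to respect the bound on the total. By the slope bound, the sum does not decrease. For $k=q_j$, apply the induction hypothesis to the other entries. For $k<q_j$, (4) and Lemma 4.2(c) bound the sum by

$$kb_j+\beta_{j+2}\big((q_j-k)a_j+a_{j+1}\big)\le q_jb_j=c_{j-1}-c_{j+1}.\qquad∎\tag{5}$$

We need a stable form of this lemma. Let $\psi(t)=(t-a_{j+1})(a_j-t)$ on the $j$-th gap, and let $\phi_\nu=f_\nu-\kappa^2\psi$.

**Lemma 4.4.** *Let $0\le j\le J+1$ and $A=a_{j-1}$. Let $y_e\ge0$ have total $R\le(1+\kappa)A$, with $R=A$ if $j\le1$. Put $u=0$ if $R\le A$, and $u=s_{j-2}+\kappa a_{j-2}$ otherwise. Then one of the following holds.*

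*(A) One entry is within $\kappa^4A$ of $A$, and the others sum to at most $\kappa^4A$.*

*(B) $j\le J$, the number $q_j$ is an integer, $q_j$ entries are within $\kappa^4A$ of $a_j$, and the others sum to at most $a_{j+1}+\kappa^4A$.*

*(C) $c_{j-1}+u(R-A)-\sum\phi_j(y_e)\ge\kappa^{10}A^2$.*

*Proof.* Obtain $y'$ by lowering entries of $y$ until the total is $\min(R,A)$. By the slope bound, the left side of (C) is at least

$$\kappa A(R-A)_++\kappa^2\sum\psi(y_e)+\Big[c_{j-1}-\sum f_j(y_e')\Big].$$

All three terms are nonnegative, by Lemma 4.3. Suppose that (C) fails. Then $R\le(1+\kappa^9)A$ and $\sum\psi(y_e)\le\kappa^8A^2$.

Round each entry above $a_{j+1}$ to the nearest node, where $a_{J+2}=0$, and call the result $y''$. The gaps involved have length at least $A/q^3$, so the total displacement is at most $\kappa^7A$. No entry is rounded above $A$. If one is rounded to $A$, then (A) holds.

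Otherwise, suppose $j\le J$ and let $k$ entries be rounded to $a_j$. Since $(\lfloor q_j\rfloor+1)a_j-A\ge A/q^3$, we have $k\le q_j$. If $k=q_j$, then (B) holds. In all remaining cases,

$$\sum f_j(y_e'')\le c_{j-1}-\kappa A^2+2\kappa^7A^2.$$

For $j<J$, this follows from (5) and $c_{j+1}\ge\kappa A^2$. For $j=J$, the sum is $kb_J$, and $q_J-k\ge1/q$. For $j=J+1$, the sum is zero.

The function $f_j$ is nondecreasing and $2qA$-Lipschitz in the relevant range. So the bracket above is at least $\kappa A^2/2$, which contradicts the failure of (C). ∎

### 4.2 Polynomial tests and shares

Let $w(t)=\prod_{j=-1}^{J+1}(t-a_j)^2$, and let $\epsilon>0$ be a small parameter. The letter $M$ denotes quantities of size at most $\exp(\Lambda^{O(1)})\log^{O(1)}(1/\epsilon)$, which may change from line to line. At the end we take $\epsilon=\exp(-\Lambda^{C_1})$, with $C_1$ so large that $\epsilon M$ is smaller than each $1/M$ that occurs.

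From here on, all polynomials and certificates have degree at most $\Lambda^{O(1)}\log(1/\epsilon)\sqrt{n/a_J}$, and we omit the subscript of $\preceq$.

Let $\operatorname{dist}(t)$ be the distance from $t$ to the nearest node. The nodes are distinct integers, so $\operatorname{dist}^2/M\le w\le M\operatorname{dist}^2$ on $[0,n]$.

**Lemma 4.5.** *For $\eta a_J\le\theta\le2n$, there is a polynomial $\tau_\theta$ such that, on $[0,n]$, one has $0\le\tau_\theta\le1$ and*

$$\tau_\theta(t)\le\epsilon w(t)\ \text{ if }t\le(1+\tfrac\eta3)\theta,\qquad1-\tau_\theta(t)\le\epsilon w(t)\ \text{ if }t\ge(1+\tfrac{2\eta}3)\theta.$$

*Proof.* Cut the interval between the two thresholds into $J+4$ equal parts, and choose a part $Z$ with no node in its interior. Let $H$ be $0$ to the left of $Z$ and $1$ to its right.

Substitute $t=4n\sin^2(\alpha/2)$. Since $dt/d\alpha\le2\sqrt{nt}$, the length of $Z$ in the variable $\alpha$ is at least $\Lambda^{-O(1)}\sqrt{\theta/n}$. Take the even step function of $\alpha$ that jumps in the middle of $Z$, and convolve it with a Fejér kernel of order $\Lambda^{O(1)}\sqrt{n/\theta}$. This gives a polynomial from $[0,4n]$ to $[0,1]$ that is within $1/3$ of $H$ outside $Z$. Composing with $s\mapsto\Pr[\mathrm{Bin}(k,s)>k/2]$ reduces the error to $e^{-k/18}$.

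Subtract the Lagrange interpolant of the errors at the nodes, which is at most $e^{-k/18}\exp(\Lambda^{O(1)})$ on $[0,4n]$. The resulting polynomial $\tau$ equals $H$ at every node. Markov's inequality on each side of $Z$ gives

$$|\tau-H|\le e^{-k/18}k^2\exp(\Lambda^{O(1)})\operatorname{dist}\qquad\text{outside }Z.$$

If the nearest node lies across $Z$, use $\operatorname{dist}\ge|Z|$ instead.

Take $k=\Lambda^{O(1)}\log(1/\epsilon)$ and $\tau_\theta=3\tau^2-2\tau^3$. Since $-\frac12\le\tau\le\frac32$, we have $0\le\tau_\theta\le4\tau^2$ and $0\le1-\tau_\theta\le4(1-\tau)^2$. ∎

A *test of $t$ against $\theta$* has the answer "high" with weight $\tau_\theta(t)$, and the answer "low" with weight $1-\tau_\theta(t)$.

For $-1\le j\le J$, put

$$N_j=[(1-\kappa)a_j,(1+\kappa)a_j],\qquad U_j=[-\kappa a_j,\ s_j+\kappa a_j].$$

Also put $N_{J+1}=[0,\kappa a_J]$. The *core* of $N_j$ is obtained by replacing $\kappa$ with $\kappa/2$ and removing the endpoints other than $0$. The *preferred slope* in $U_j$ at a point $t$ is the upper endpoint if $t\le a_j$, and the lower endpoint otherwise.

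**Lemma 4.6.** *There are polynomials $\Phi_0(t,\mathbf u)$ and $\Phi_1(t,\mathbf u)$, affine in $\mathbf u=(u_{-1},\dots,u_J)$, whose sum does not depend on $\mathbf u$. There are also polynomials $\delta_j$ with $|\delta_j|\le2\kappa a_j$ on $[0,n]$. For $t\in[0,n]$ and $u_j\in U_j$, one has $|\Phi_\nu|\le M$ and $\Phi_\nu=f_\nu$ at the nodes. In addition, the following hold up to an error $\epsilon Mw(t)$.*

*(a) $\Phi_0+\Phi_1\ge t^2+w(t)/M$.*

*(b) On the core of $N_j$, for $j\le J$,*

$$\Phi_j=b_j+u_j(t-a_j),\qquad\Phi_{j+1}=c_j+\big(2a_j-u_j+2\delta_j(t)\big)(t-a_j).$$

*(c) $\Phi_\nu\le2t^2/\kappa$.*

*(d) $\Phi_\nu\le\phi_\nu(t)$, with one exception. If $t\in N_j$ with $j\le J$ and $j\equiv\nu$, and $u_j$ is not the preferred slope, then $3a_j|t-a_j|$ must be added to the right side.*

*Proof.* Cover $[0,n]$ by the intervals $N_j$ and by the gaps with the cores removed. Define local shares as follows, where $\delta=t-a_j$.

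| Interval | Side $j$ | Side $j+1$ | Sum minus $t^2$ |
|---|---|---|---|
| $N_j$, $j\le J$ | $b_j+u_j\delta$ | $c_j+(2a_j-u_j+2\delta)\delta$ | $\delta^2$ |
| $N_{J+1}$ | $t^2$ | $t^2$ | $t^2$ |
| gap $j$ | $b_j+s_j\delta-\frac\gamma3\psi$ | $c_j+s_j'\delta-(\lambda+\frac\gamma3)\psi$ | $\frac\gamma3\psi$ |

The last column gives (a) for the local shares. We check (d) for them.

- *On $N_j$, side $j$.* With the preferred slope, the share is at most $f_j-\kappa a_j|\delta|$. This suffices because $\psi\le qa_j|\delta|$. The exception is covered by $|U_j|\le3a_j$.
- *On $N_j$, side $j+1$.* By Lemma 4.2(b), the factor $2a_j-u_j+2\delta$ is at least $\lambda\ell_j+\kappa a_j$, and for $j\ge0$ it is at most $s_{j-1}-\kappa a_j$. So the share is at most $f_{j+1}-\kappa a_j|\delta|$.
- *On $N_{J+1}$.* Here $t^2\le\kappa a_Jt\le\phi_\nu(t)$.
- *On a gap.* Side $j$ and the case $j=J$ are immediate. Otherwise put $z=a_j-t$. The expression $c_j-s_j'z-\lambda z(\ell_j-z)$ is at most $c_j-\lambda\ell_jz$ if $\lambda z\le s_j'$, and at most $b_{j+1}$ if $\lambda z\geq s_j'$. So it is at most $f_{j+1}$.

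Property (c) is clear on the intervals $N_j$. On a gap it follows from (4) and $t\ge\kappa a_j/2$.

Each overlap of two consecutive intervals contains some $[\theta,(1+\eta)\theta]$. Test $t$ against these thresholds in increasing order, stopping at the first low answer. The weights of the outcomes are polynomials $\chi_I\ge0$, one for each interval $I$. They sum to one, and $\chi_I\le\epsilon w$ outside $I$.

Let $\Phi_\nu$ be the sum of the local shares weighted by the $\chi_I$, and let $\delta_j=\chi_{N_j}(t)(t-a_j)$. Up to an error $\epsilon Mw$, the value $\Phi_\nu$ is a convex combination of the local shares whose intervals contain $t$. On a core there is only one such interval. ∎

### 4.3 A decision tree at each vertex

Fix a vertex $v$ on side $\nu$. Let $\Sigma_v$ be the simplex of nonnegative weights on its edges with total $a_{\nu-1}$. For a set $B$ of these edges, write $x(B)=\sum_{e\in B}x_e$. By Lukács' theorem, $h(x(B))\succeq0$ whenever $h\ge0$ on $[0,n]$.

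Each branching of our tree tests some $x(B)$ against some $\theta$. A high answer *confines* $x(B)$ to $[\theta,\infty)$, and a low answer confines it to $[0,(1+\eta)\theta]$. A point of $\Sigma_v$ *fits* a path if it satisfies all these constraints. As soon as no point fits, the path ends in a *void* leaf.

The tree runs in stages $j=\nu,\nu+2,\dots$. At stage $j$, put $A=a_{j-1}$ and let $E$ be the set of edges not yet claimed. We maintain that $y(E)\le(1+\kappa)A$ for every fitting point $y$.

To *measure* a set $B$, test $x(B)$ against $\eta(1+\eta)^lA$ for $l=0,1,\dots$, until the first low answer. If $l=0$, call $B$ *light*; then $x(B)$ is confined to $[0,2\eta A]$. Otherwise call $B$ *heavy*; then $x(B)$ is confined to an interval whose endpoints have ratio at most $1+3\eta$.

Measure $E$. Then repeatedly halve every heavy set with more than one element, and measure the halves. This partitions $E$ into light sets and heavy singletons. Choose a fitting point $y$, apply Lemma 4.4 to $(y_e)_{e\in E}$, and follow the first alternative that holds.

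- In case (A), *claim* the large edge $e^*$ with value $A$, and finish.
- In case (B), *claim* the $q_j$ edges with value $a_j$. Finish if $j=J$, and otherwise go to stage $j+2$.
- In case (C), *reject*.

Claimed edges are heavy singletons, and are confined to the cores of their claimed values. The mass of the unclaimed edges differs by at most $8\eta A$ between fitting points, so the invariant is preserved. To *finish*, test this mass against $3\kappa^4A$. The high answer is void, and at the low answer we *accept*.

There are $O(\log n)$ stages. Each has $O(\log n)$ rounds of halving, with at most $2/\eta$ heavy sets per round. So the depth is $\Lambda^{O(1)}$, and there are at most $M$ leaves.

Let $P_\omega$ be the product of the weights of the answers leading to the leaf $\omega$. Then $\sum_\omega P_\omega=1$, and every subproduct of $P_\omega$ lies between $0$ and $1$ in the order $\preceq$.

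Suppose that the answers about $B$ confine $x(B)$ to $I$. Let $h$ be nonnegative on $I\cap[0,n]$ and bounded by $M$ on $[0,n]$. The product of the factors concerning $B$ is at most $\epsilon w$ outside $I$. So Lukács' theorem gives

$$P_\omega\,h(x(B))\succeq-\epsilon M\,w(x(B))\,P_\omega',\tag{6}$$

where $P_\omega'$ is the product of the other factors. By Lemma 4.5, this remains true if each confining inequality is tightened by $\eta\theta/3$.

We write $u\in U_j$ for a polynomial $u$ when $\min U_j\preceq u\preceq\max U_j$. Rule (6) extends to polynomials $h(t,\mathbf u)$ that are affine in $\mathbf u$ and satisfy its hypothesis on the whole box $\prod U_j$, with polynomials $u_j\in U_j$ substituted. To see this, interpolate multilinearly between the corners of the box.

**Slopes.** Each edge $e$ carries slopes $u_{e,-1},\dots,u_{e,J}$. The slope $u_{e,i}$ is chosen by the endpoint on side $i$ modulo two. For now, let the slopes chosen by the neighbours of $v$ be arbitrary polynomials $u_{e,i}\in U_i$.

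For a non-void leaf $\omega$ at stage $j$, define

$$\mathfrak u=\begin{cases}2A-u_{e^*,j-1}+2\delta_{j-1}(x_{e^*})&\text{if accepted through (A)},\\ a_J/2&\text{if accepted through (B)},\\ \text{the number }u\text{ of Lemma 4.4}&\text{if rejected}.\end{cases}$$

The slopes chosen by $v$ at $\omega$ are as follows.

- An edge claimed through (B) with value $a_i$ gets $u^\omega_{e,i}=\mathfrak u$.
- At a rejecting leaf, each heavy singleton $e$ of the last stage gets the slopes preferred at $y_e$.
- All other slopes, and all slopes at void leaves, are zero.

In the first case of the definition of $\mathfrak u$, we have $\ell_{j-1}-5\kappa A\preceq\mathfrak u\preceq2A+5\kappa A$. The $s_i$ decrease with $i$, so Lemma 4.2(b) gives $u^\omega_{e,i}\in U_i$ in all cases. Also $\mathfrak u\succeq\kappa A$ at accepting leaves.

Let $\mathbf u_e^\omega$ combine these slopes with those chosen by the neighbour. Put

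$$S_\omega=c_{\nu-1}-\sum_{e\ni v}\Phi_\nu(x_e,\mathbf u_e^\omega),\qquad W_v=\sum_{e\ni v}w(x_e).$$

For an accepting leaf, let $z^\omega\in\Sigma_v$ have the claimed values on the claimed edges and zero elsewhere. The recursion for the $c_j$ gives $\sum_ef_\nu(z_e^\omega)=c_{\nu-1}$.

**Lemma 4.7.** *(a) At an accepting leaf,*

$$P_\omega S_\omega\succeq-\epsilon MW_v,\qquad P_\omega\sum_{e\ni v}(x_e-z_e^\omega)^2\preceq MW_v.$$

*(b) At every other leaf, $P_\omega S_\omega\succeq\frac12\kappa^{10}P_\omega-\epsilon M$.*

*If the neighbours' slopes are constants, these certificates hold on all of $\Sigma_v$.*

*Proof.* Lemma 4.6(c) and $w\le Mt^2$ give, for every set $B$,

$$\sum_{e\in B}\Phi_\nu(x_e,\mathbf u_e^\omega)\preceq3x(B)^2/\kappa.\tag{7}$$

[Accepting leaves]: Let $R$ be the mass of the unclaimed edges. Apply (6) and Lemma 4.6(b). After multiplication by $P_\omega$, the share of each claimed edge can be replaced by $f_\nu(z_e^\omega)+\mathfrak u(x_e-z_e^\omega)$, at a cost of $\epsilon Mw(x_e)$. The deviations $x_e-z_e^\omega$ of the claimed edges sum to $-R$. With (7), this gives

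$$P_\omega S_\omega\succeq P_\omega R(\kappa A-3R/\kappa)-\epsilon MW_v.$$

The last test confines $R$ to $[0,4\kappa^4A]$, where the quadratic is nonnegative. By (6), the first term on the right is $\succeq-\epsilon MR^2P_\omega'$.

Next, $R^2\preceq n\sum_{\text{claimed}}(x_e-z_e^\omega)^2$ by Cauchy–Schwarz. For a claimed edge $e$, the factors of $P_\omega'$ concerning $\{e\}$ have product at most $\epsilon w$ outside the core. Inside the core, $(t-z_e^\omega)^2\le Mw(t)$. Hence

$$P_\omega'(x_e-z_e^\omega)^2\preceq Mw(x_e).$$

This proves the first claim. The second follows as well, since $P_\omega\preceq P'_\omega$ and $\sum_{\text{unclaimed}}x_e^2\preceq R^2$.

[Rejecting leaves]: Treat the claimed edges in the same way. Up to an error $\epsilon M$, it remains to bound from below $P_\omega$ times

$$c_{j-1}+\mathfrak u\,(x(E)-A)-\sum_{e\in E}\Phi_\nu(x_e,\mathbf u_e^\omega).$$

We compare this with Lemma 4.4(C), using (6) for each measured set.

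- The mass $x(E)$ is confined to within $4\eta A$ of $y(E)$, and $0\le\mathfrak u\le3qA$.
- A heavy singleton is confined to $|t-y_e|\le3\eta y_e$. There $\phi_\nu$ is $3qA$-Lipschitz. If the exception in Lemma 4.6(d) applies, its node is at most $A$ and lies between $t$ and $y_e$. So the share is at most $\phi_\nu(y_e)+12q\eta Ay_e+\epsilon M$.
- By (7), a light set $B$ has total share at most $6\eta A\,x(B)/\kappa$ where $x(B)$ is confined. The masses of the light sets sum to $\preceq x(E)$, which is confined to $[0,2A]$. Also $\phi_\nu(t)\ge-t^2$, so the terms $\phi_\nu(y_e)$ of the light edges sum to at least $-4\eta A^2$.

The total loss is at most $13\eta A^2/\kappa\le\frac12\kappa^{10}A^2$. Since $A\ge1$, (b) follows.

[Void leaves]: Write the confining inequalities as $L_i\ge0$. They have no common solution in $\Sigma_v$. By the minimax theorem, some convex combination $L$ of the $L_i$ is negative on $\Sigma_v$, and so $-L\succeq0$. The tightened form of (6) gives $P_\omega(L-\eta^2/3)\succeq-\epsilon M$. Hence $P_\omega\preceq\epsilon M$, and (b) follows from $S_\omega\succeq-M$. ∎

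### 4.4 Assembling the certificate

*Proof of Theorem 4.1.* The errors in Lemma 4.7(b) are tiny, but they do not vanish at an optimal plan. We first reweight the leaves to remove them.

[Reweighting]: Let $z=z^{\omega_0}$ for an accepting leaf $\omega_0$. Every $S_\omega$ vanishes at $z$. Lemma 4.7(b), with constant slopes, therefore gives $P_\omega(z)\le\epsilon M$ for all non-accepting $\omega$.

If $\omega$ is accepting and $z^\omega\ne z$, the two points differ on an edge claimed by $\omega$. On that edge $z_e$ is a node outside the core, so $P_\omega(z)=0$. Consequently,

$$\rho(z):=\sum_{\omega:\,z^\omega=z}P_\omega(z)\ge\tfrac12.$$

Define $g=\sum_{\omega\text{ accepting}}P_\omega/\rho(z^\omega)$. Then $0\preceq g\preceq2$, and $g(z)=1$ for every such $z$. Moreover,

$$(1-g)^2\preceq M\sum_{e\ni v}(x_e-z_e)^2.\tag{8}$$

To prove (8), expand each $P_\omega(x)-P_\omega(z)$ as a telescoping sum over its factors, and apply Cauchy–Schwarz. Each factor is $M$-Lipschitz on $[0,n]$ by Markov's inequality, and the square of each subproduct is $\preceq1$.

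The new weights are

$$\widehat P_\omega=\begin{cases}\big((2-g)/\rho(z^\omega)+(1-g)^2\big)P_\omega&\text{if }\omega\text{ is accepting},\\(1-g)^2P_\omega&\text{otherwise}.\end{cases}$$

They are $\succeq0$, and their sum is $g(2-g)+(1-g)^2=1$. For accepting leaves, the multiplier of $P_\omega$ lies between $0$ and $5$ in the order $\preceq$.

[Choosing the slopes]: At every vertex, define the slopes it chooses by

$$u_{e,i}=\sum_\omega\widehat P_\omega u^\omega_{e,i}.$$

The right side involves only slopes of index greater than $i$. So this is a valid definition by downward recursion on $i$, and it gives $u_{e,i}\in U_i$. Each of the $J+2$ steps *adds* at most $\max\deg\widehat P_\omega+\max\deg\delta_j+1$ to the degree of the slopes and of their certificates. The degree bound is therefore preserved.

[The vertex inequality]: Since $\Phi_\nu$ is affine in the slopes,

$$S_v:=c_{\nu-1}-\sum_{e\ni v}\Phi_\nu(x_e,\mathbf u_e)=\sum_\omega\widehat P_\omega S_\omega.$$

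By Lemma 4.7(a), the accepting leaves contribute $\succeq-\epsilon MW_v$. Let $P_{\rm acc}$ be the sum of their original weights. By Lemma 4.7(b), the other leaves contribute at least

$$(1-g)^2\Big(\tfrac12\kappa^{10}(1-P_{\rm acc})-\epsilon M\Big)\succeq-\epsilon M(1-g)^2P_{\rm acc}\succeq-\epsilon MW_v.$$

The last step uses (8) and the second claim of Lemma 4.7(a). Thus $S_v\succeq-\epsilon MW_v$.

[Conclusion]: By (3) and Lemma 4.6(a),

$$\sum_{j\le J}q_ja_j^3-\|x\|^2=\sum_vS_v+\sum_e\big((\Phi_0+\Phi_1)(x_e)-x_e^2\big)\succeq\Big(\frac1M-\epsilon M\Big)\sum_ew(x_e)\succeq0,$$

once $C_1$ is large enough. ∎

*Proof of Theorem 3.2(i).* The choice $J=K$ gives exactness. For smaller $r$, take the last admissible $J$ whose certificate is guaranteed by Theorem 4.1 to have degree at most $2r$. The next admissible index is at most $J+2$, so $a_J\le\Lambda^{O(1)}n/r^2$. The bound of Theorem 4.1 exceeds $G_0$ by at most $qa_J^3\le\Lambda^{O(1)}n^3/r^6$.

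If there is no such $J$, then $r\le\Lambda^{O(1)}$, and $\|x\|^2\preceq_2n^3$ gives the same estimate. Now use (2) and $m\ge n/q$. ∎

## 5 Lower Bounds

We return to the original remainders and quotients. The tool of this section shows that the degree of a certificate collapses on a face whose entries are small.

**Lemma 5.1.** *Let $0\le i$ and $i+2\le k\le K$. Let $d,D\ge1$, and suppose that*

$$T:=\frac{a_{i+1}}{4d^2a_{k-1}}\ge2.$$

*Let $\sigma\in\mathcal T_d(\mathcal P_i)$ satisfy $|\sigma-F_i|\le a_{k-1}a_i^2$ on $\mathcal P_i$. Then there is $\sigma'\in\mathcal T_D(\mathcal P_k)$ such that*

$$\big(\sqrt\sigma-\sqrt{\sigma'}\big)^2\le32\,a_{k-1}a_i^2\,T^{-D-1}\qquad\text{on the face }\mathcal P_k.$$

*Proof.* [Dilating the face]: The face consists of matrices with one variable block $y$. Let $\mathcal R$ and $\mathcal C$ be the rows and columns of that block. Its row sums are $|\mathcal C|$ and its column sums are $|\mathcal R|$.

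In step $i$ of the construction, each row $s\in\mathcal R$ received the entry $a_i$ in a private column $s^*$. In step $i+1$, each column $t\in\mathcal C$ received the entry $a_{i+1}$ in a private row $t^*$. The entries $(t^*,s^*)$ are zero on the face.

Define $x(y,\zeta)$ by making the following changes:

- the block becomes $\zeta y$;
- each entry $(s,s^*)$ becomes $a_i-(\zeta-1)|\mathcal C|$;
- each entry $(t^*,t)$ becomes $a_{i+1}-(\zeta-1)|\mathcal R|$;
- each entry $(t^*,s^*)$ becomes $\zeta-1$.

The marginals do not change. So $x(y,\zeta)\in\mathcal P_i$ for $1\le\zeta\le1+L$, where $L=a_{i+1}/a_{k-1}$. At most $2a_{k-1}$ entries decrease, and each is at most $a_i$. Since $F_k\le a_{k-1}a_k^2$, we get $\sigma\le B:=4a_{k-1}a_i^2$ on this segment.

[Passing to complex $\zeta$]: Write $\sigma=\sum_\alpha x^{S_\alpha}h_\alpha^2$. Fix $y\in\mathcal P_k$, and let $\sigma_\alpha(\zeta)$ be the $\alpha$-th term evaluated at $x(y,\zeta)$.

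For any unimodular numbers $\theta_\alpha$, the polynomial $\sum\theta_\alpha\sigma_\alpha$ is bounded by $B$ on $[1,1+L]$. By Markov's inequality, its $l$-th derivative at $1$ is at most $(2d^2/L)^lB$. On the circle $|\zeta|=T$ we have $|\zeta-1|\le L/(2d^2)$. Taylor's formula and a suitable choice of the $\theta_\alpha$ give

$$\sum_\alpha|\sigma_\alpha(\zeta)|\le3B\qquad(|\zeta|=T).$$

[Truncating]: Discard the terms for which $S_\alpha$ contains an entry outside the block that is zero on the face. For the others, absorb a positive constant into $h_\alpha$ and write

$$\sigma_\alpha(\zeta)=y^{S_\alpha'}\zeta^{|S_\alpha'|}E_\alpha(\zeta)\Big(\sum_l\zeta^lh_{\alpha,l}(y)\Big)^2.$$

Here $S_\alpha'$ is the part of $S_\alpha$ in the block, and $\deg h_{\alpha,l}\le l$. The factor $E_\alpha$ is a product of at most $d$ terms $1-c(\zeta-1)$ with $0<c\le1/L$. Thus $E_\alpha(1)=1$, and $|E_\alpha|\ge\frac12$ on the circle. Parseval's identity gives

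$$\sum_\alpha y^{S_\alpha'}\sum_lT^{|S_\alpha'|+2l}h_{\alpha,l}(y)^2\le6B.$$

Let $h_\alpha'$ be the sum of the $h_{\alpha,l}$ with $|S_\alpha'|+2l\le D$. Put $\sigma'=\sum_\alpha y^{S_\alpha'}(h_\alpha')^2\in\mathcal T_D(\mathcal P_k)$. By Cauchy–Schwarz,

$$\sum_\alpha y^{S_\alpha'}(h_\alpha-h_\alpha')^2\le\tfrac43T^{-D-1}\cdot6B.$$

The triangle inequality in $\ell_2$ completes the proof. ∎

*Proof of Theorem 3.2(ii).* Let $d=2r$, and suppose that $F_0+\xi\in\mathcal T_d(\mathcal P_0)$ for a constant $\xi$, which must be nonnegative. By (2), it suffices to show that $\xi\ge\Lambda^{-O(1)}n^3/r^6$. We apply Lemma 5.1 twice: first to reach logarithmic degree, and then to reach degree two.

[Choosing the faces]: Put $D=\lceil20\log_2n\rceil$. Let $i$ be the first index with $a_{i-1}\le a_1/(8d^2)$. Let $k$ be the first index with $a_{k-1}\le a_{i+1}\Lambda^{-C_2}$, where $C_2$ is a large constant.

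Consecutive remainders differ by a factor of at most $q$. If $C$ is large compared with $C_2$, the hypothesis on $r$ therefore ensures that these indices exist and that

$$2\le i,\qquad i+2\le k<K,\qquad a_k\ge4,\qquad a_k\ge\Lambda^{-O(1)}n/r^2.$$

Put $N=a_k^2a_{k-1}$ and $\Gamma=N-G_k$. Then

$$\Gamma=\sum_{l>k}q_la_l^2(a_k-a_l)\ge a_ka_{k+1}\ell_k\ge a_k^3/q^3\ge N/q^4.$$

It is enough to prove that $\xi>\Gamma/2$. Assume otherwise.

[Reducing the degree]: Apply Lemma 5.1 to $F_0+\xi$ and the face $\mathcal P_i$. It gives $\sigma_1\in\mathcal T_D(\mathcal P_i)$ with

$$\big(\sqrt{F_i+\xi}-\sqrt{\sigma_1}\big)^2\le n^{-13}.$$

In particular, $|\sigma_1-F_i|\le\xi+1\le a_{k-1}a_i^2$. Apply the lemma again, to $\sigma_1$ and the face $\mathcal P_k$, with target degree two. It gives $\sigma_2\in\mathcal T_2(\mathcal P_k)$ with

$$\big(\sqrt{\sigma_1}-\sqrt{\sigma_2}\big)^2\le2^{11}D^6\,\frac{a_{k-1}^4a_i^2}{a_{i+1}^3}\le2^{11}D^6q^4\Lambda^{-C_2}N.$$

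For large $C_2$ and $C$, we obtain $|\sqrt{F_k+\xi}-\sqrt{\sigma_2}|\le\sqrt N/(100q^4)$. Since $F_k+\xi\le2N$, it follows that

$$|F_k+\xi-\sigma_2|\le0.03\,\Gamma\qquad\text{on }\mathcal P_k.$$

[Conclusion]: Average $\sigma_2$ over all permutations of the rows and of the columns. By the marginal constraints, an invariant polynomial of degree two on $\mathcal P_k$ is an affine function of $\|y\|^2$. So $F_k+\xi-\sigma_2=\mathcal E(\|y\|^2)$ with $\mathcal E$ affine.

The all-ones matrix has $\|y\|^2=N/a_k\le N/4$. The optimal plan has $\|y\|^2=G_k\ge N/2$. Extrapolating from these two values gives $|\mathcal E(N)|\le0.15\,\Gamma$.

Now apply the functional $\mathcal L$ from the proof of Proposition 3.1, taken on $\mathcal P_k$. It satisfies $\mathcal L(\|y\|^2)=N$ and $\mathcal L(\sigma_2)\ge0$. Hence $\xi-\Gamma\ge\mathcal E(N)$, so $\xi\ge0.85\,\Gamma$. This is a contradiction. ∎

## 6 Conclusions and Future Directions

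For equilateral spaces, the strength of the SOS hierarchy is determined by the arithmetic of the two sizes. Divisibility gives exactness at the first level. A typical pair needs about $\sqrt n$ levels, and the error decays like $1/(nr^6)$ until then.

Two questions remain. First, Theorem 3.2 does not determine the exact level when a quotient is as large as a power of $n$, and we have not optimized its logarithmic factors. A formula for the order of $r^*(m,n)$ valid for every continued fraction would be of interest. Second, our examples are high-dimensional, whereas the experiments of [TNS26] use surfaces in $\mathbb R^3$. We do not know whether the same obstruction forces a growing level for samples of unequal sizes from a fixed surface.
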